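# The Price of Misspecification in Bayesian Optimization on Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the cost of kernel misspecification in Bayesian optimization with Whittle–Matérn priors on arbitrary networks. When the objective lies at uniform distance $b$ from a ball of the reproducing kernel Hilbert space, existing guarantees on networks pay $b\sqrt{\gamma_T}$, where $\gamma_T$ is the maximum information gain. We find the optimal coefficient of $b$ among bounds that hold uniformly over networks, and show that it jumps at smoothness $\alpha=1$. For $\alpha\le1$ it equals $2$, for both simple and cumulative regret. For $\alpha>1$ it equals $4$ for simple regret, while for cumulative regret it is $\sqrt{\gamma_T}$ up to logarithms. The upper bounds make no assumption on degrees, edge lengths or eigenfunctions, and the algorithms do not need to know $b$. The main tool is a sampling inequality for Markov semigroups, proved by De Giorgi iteration.

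## 1 Introduction

This paper asks how accurately one can optimize a function on a network using a Gaussian process model that is only approximately correct. Some model error is hard to avoid. The smoothness of the objective is unknown, the objective need not satisfy the vertex conditions of the prior, and the kernel is usually discretized.

Li, Sanz-Alonso and Yang [11] introduced Bayesian optimization on metric graphs with the Whittle–Matérn kernels of [3], whose covariance operator is a multiple of $(\kappa^2-\Delta)^{-2\alpha}$. If the objective is within $b$ of a function of bounded reproducing kernel Hilbert space (RKHS) norm, their regret bounds contain the term $b\sqrt{\gamma_T}$ [11, Theorem A.1]. Model error is thus amplified by a factor that grows with the budget $T$. One could try to avoid this by treating edges separately, but the bounds would then depend on the number of edges, which can be far larger than $\gamma_T$.

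We determine the best coefficient $\mathsf A$ in a guarantee
$$\text{regret per round}\ \le\ \mathsf A\,b+\widetilde O\big(\sqrt{(1+\gamma_T)/T}\big)$$
that holds on all metric graphs. Here the noise level and RKHS norm are of order one, and the hidden factor may depend on the graph only through the logarithm of its total length, measured in units of $1/\kappa$.

| Optimal $\mathsf A$ | $1/4<\alpha\le1$ | $\alpha>1$ |
|---|---|---|
| Simple regret | $2$ | $4$ (as an infimum) |
| Cumulative regret | $2$ | $\sqrt{\gamma_T}$, up to logarithms |

The upper bound in the last entry is known [2, 4]. The other three upper bounds and all four lower bounds are proved here. The threshold $\alpha=1$ is the value used in the experiments of [11].

Our algorithms compute the usual maximum-variance design and move each of its points by a diffusion on the network, run for a random time. The analysis uses only the Markov property of this diffusion and a crude resolution bound. It therefore also covers weighted discrete graphs and mass-lumped finite element kernels.

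### 1.1 Related Work

The factor $\sqrt{\gamma_T}$ appears in the general kernel bounds of Bogunovic and Krause [2] and of Camilleri, Katz-Samuels and Jamieson [4]. It is unavoidable for some linear kernels [6, 10].

The closest work is by Maran and Szepesvári [13]. They obtain polylogarithmic amplification offline for Fourier-diagonal kernels with monotone spectra, by bounding Lebesgue constants. They also obtain cumulative regret $\widetilde O(\sqrt{T\gamma_T}+bT)$ for stationary kernels on a cube, assuming eigenvalue decay and bounded eigenfunctions on subcubes. A general network has neither a Fourier basis nor a self-similar partition. Theorem 3.3 shows that their cumulative bound cannot hold uniformly over networks when $\alpha>1$.

For well-specified models, bandits on arbitrary graphs are studied in [17] and maximum-variance designs in [16]. Ma and Scarlett [12] prove a lower bound of order $\sqrt{T\gamma_T/\log T}$ for general kernels. We use their construction for the statistical term in Theorem 3.2.

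Several ingredients of our proofs are classical. The iteration over level sets is De Giorgi's [5], and truncation is combined with smoothing operators in proofs of Sobolev inequalities such as [1]. The passage from a sampling inequality to stable weights follows the norming set method [7]. Running a bandit algorithm on randomly drawn arms is standard for infinitely many arms [18]. Our amplifying networks combine the nearly orthogonal features of [6, 10], realized by the polynomial designs of [15], with a low-frequency eigenfunction that makes informative queries expensive.

### 1.2 Outline and Main Contributions

- Section 2 introduces the diffused design. Theorem 2.4 bounds the simple regret for every $\alpha$, with a coefficient arbitrarily close to $4$. Theorem 2.5 gives the coefficient $2$ for both regrets when $\alpha\le1$.
- Section 3 proves optimality. Theorem 3.2 identifies the minimax simple regret of each metric graph up to logarithms. Theorem 3.3 proves the lower bounds $4$ and $\sqrt{\gamma_T}$ for every $\alpha>1$.
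- Section 4 concludes and lists limitations.
- Appendix A proves the sampling inequality, and Appendix B proves the remaining lemmas.

### 1.3 Notation

We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for norms of functions on the network, $|\cdot|_p$ for norms of vectors, and $a_+=\max(a,0)$. Constants $C_\alpha$ depend only on $\alpha$ and may change between lines. Constants $C$ are universal unless stated otherwise.

## 2 Misspecified Bayesian Optimization on Networks

### 2.1 Problem Statement

A *network* $\Gamma$, with its operator $A$, is one of the following.

- A connected compact metric graph with Lebesgue measure. Here $Au=-u''$ on each edge. The domain of $A$ consists of continuous, edgewise $H^2$ functions whose outgoing derivatives sum to zero at each vertex (Kirchhoff conditions).
- A finite connected graph with vertex masses $\mathsf m(x)>0$ and symmetric conductances $c(x,x')\ge0$. Here $Au(x)=\mathsf m(x)^{-1}\sum_{x'}c(x,x')(u(x)-u(x'))$.

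Let $|\Gamma|$ be the total measure. The operator $A$ is self-adjoint, with eigenvalues $0=\mu_1<\mu_2\le\cdots$ and orthonormal eigenfunctions $\psi_i$, where $\psi_1=|\Gamma|^{-1/2}$. The semigroup $P_t=e^{-tA}$ is Markov [14]: $P_tu(x)$ is the integral of $u$ against a probability measure $P_t(x,\cdot)$, the law at time $t$ of the diffusion or random walk started at $x$.

The objective $f^\dagger:\Gamma\to\mathbb R$ is bounded and measurable. An algorithm makes $T\ge2$ queries $x_t$, observes $y_t=f^\dagger(x_t)+\varepsilon_t$ with i.i.d. $R$-sub-Gaussian noise, and recommends a point $\hat x$. Its simple and cumulative regrets are
$$r_T=\sup f^\dagger-f^\dagger(\hat x),\qquad R_T=\sum_{t=1}^T\big(\sup f^\dagger-f^\dagger(x_t)\big).$$
Simple regret in [11] is measured at the best queried point. Upper bounds on $r_T$ apply to that quantity after one further query at $\hat x$.

### 2.2 Choice of Kernel

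For $\alpha>1/4$ and $\kappa,\tau>0$, the Whittle–Matérn kernel and the norm of its RKHS $\mathcal H$ are
$$k(x,x')=\tau^{-2}\sum_i(\kappa^2+\mu_i)^{-2\alpha}\psi_i(x)\psi_i(x'),\qquad \|g\|_{\mathcal H}=\tau\|(\kappa^2+A)^\alpha g\|_2 .$$
The kernel is continuous. We adopt the usual normalization $k(x,x)\le1$, so that $\|g\|_\infty\le\|g\|_{\mathcal H}$. Write $k_x=k(x,\cdot)$ and
$$\gamma_T=\max_{x_1,\dots,x_T\in\Gamma}\tfrac12\log\det\big(I+[k(x_i,x_j)]_{i,j}\big).$$

Apart from $\gamma_T$, the network enters our bounds only through the integer $J$ in the next lemma, proved in Appendix B.

**Lemma 2.1.** *There are an integer $J\ge\log_2T$ and a set $\Gamma_T\subset\Gamma$ of at most $2^J$ points such that, for all $g\in\mathcal H$ and $0<t\le2^{-J}\kappa^{-2}$,*
$$\|g-P_tg\|_\infty\le\|g\|_{\mathcal H}/T,\qquad \max_\Gamma g-\max_{\Gamma_T}g\le\|g\|_{\mathcal H}/T. \tag{1}$$
*On a metric graph one can take $J\le C_\alpha\log\big(T(1+\kappa|\Gamma|)\big)$. On a weighted graph with $n$ vertices one can take $J=\lceil\log_2(Tn(1+\mu_n/\kappa^2))\rceil$.*

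### 2.3 The Diffused Design

Choose $\bar x_1,\dots,\bar x_T$ successively, with $\bar x_t$ maximizing the posterior variance
$$\sigma_{t-1}^2(x)=\Big\langle k_x,\Big(I+\sum_{i<t}k_{\bar x_i}\otimes k_{\bar x_i}\Big)^{-1}k_x\Big\rangle_{\mathcal H}.$$
This requires no evaluation of $f^\dagger$. Let $\nu=T^{-1}\sum_t\delta_{\bar x_t}$. Fix $\eta\in(0,1]$ and set
$$m=\lceil\alpha\rceil,\qquad D=\frac{4m^{m-1}J}{\eta},\qquad s_l=\frac{1+lD}{1+(m-1)D},\qquad t_j=2^{-j}\kappa^{-2}.$$
The *diffused design* is the probability measure
$$\pi=\frac12\,\mathrm{Unif}(\Gamma)+\frac1{2mJ}\sum_{j=1}^J\sum_{l=0}^{m-1}\nu P_{s_lt_j}, \tag{2}$$
where $\mathrm{Unif}(\Gamma)$ is the normalized measure of the network. For $\alpha\le1$ we have $m=s_0=1$, and $\pi$ does not depend on $\eta$.

The following lemma, proved in Appendix A, is the basis of the upper bounds. It says that a function in $\mathcal H$ which rarely exceeds a level $a$ under $\pi$ cannot be much larger than $a$ anywhere. The large factor $\Lambda$ does not multiply $a$.

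**Lemma 2.2 (Robust sampling inequality).** *Let $g\in\mathcal H$ and $a\ge0$.*

*(a) For every $\alpha>1/4$, with $\Lambda=C_\alpha J(J/\eta)^\alpha\sqrt{1+\gamma_T}\ge1$,*
$$\|g\|_\infty\le(1+\eta)\,a+\Lambda\Big(T^{-1/2}\|g\|_{\mathcal H}+\|(|g|-a)_+\|_{L^2(\pi)}\Big).$$

*(b) For $\alpha\le1$, with $\Lambda_0=4J\sqrt{1+\gamma_T}$,*
$$\max g\le a+\Lambda_0\Big(T^{-1/2}\|g\|_{\mathcal H}+\|(g-a)_+\|_{L^2(\pi)}\Big).$$

We use part (a) in its dual form, proved in Appendix B.

**Lemma 2.3.** *For every $x\in\Gamma$ there is $W_x\in L^2(\pi)$ with*
$$\|W_x\|_{L^1(\pi)}\le1+\eta,\qquad\|W_x\|_{L^2(\pi)}\le\Lambda,\qquad\Big\|k_x-\int W_x(x')k_{x'}\,\pi(dx')\Big\|_{\mathcal H}\le\frac{\Lambda}{\sqrt T}.$$

### 2.4 Regret Bounds

Fix $\delta\in(0,1)$ and put
$$L=J+\lceil\log_2(4/\delta)\rceil,\qquad \mathcal E_T(g)=\big(\|g\|_{\mathcal H}+R\sqrt L\big)\sqrt{L(1+\gamma_T)/T}.$$

> **Algorithm 2.1 (Constrained kriging, any $\alpha$).**
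> 1. Draw $x_1,\dots,x_T$ independently from $\pi$ and observe $y_1,\dots,y_T$.
> 2. For each $x\in\Gamma_T$, let $w(x)\in\mathbb R^T$ minimize
> $$v_x(w)=\Big\|k_x-\sum_iw_ik_{x_i}\Big\|_{\mathcal H}^2+|w|_2^2\quad\text{subject to}\quad|w|_1\le1+2\eta .$$
> 3. Recommend a maximizer $\hat x\in\Gamma_T$ of $\hat f(x)=\sum_iw_i(x)y_i$.

Step 2 is a convex quadratic program. Without the constraint, $\hat f$ would be the posterior mean and the minimum of $v_x$ would be the posterior variance.

**Theorem 2.4.** *On every network and for every $\alpha>1/4$, with probability at least $1-\delta$, Algorithm 2.1 satisfies*
$$r_T\le\inf_{g\in\mathcal H}\Big\{4(1+\eta)\|f^\dagger-g\|_\infty+C_\alpha(J/\eta)^{\alpha+1}\mathcal E_T(g)\Big\}.$$

*Proof.* Let $\bar v=24\Lambda^2L/(\eta^2T)$. We first show that, with probability at least $1-\delta/4$,
$$v_x(w(x))\le\bar v\qquad\text{for all }x\in\Gamma_T. \tag{3}$$
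If $\bar v\ge1$, this follows by comparison with $w=0$. Otherwise, take $L$ disjoint blocks of indices, each of size $n=\lfloor T/L\rfloor\ge T/(2L)>12\Lambda^2/\eta^2$.

Fix $x$ and a block. Set $w_i=W_x(x_i)/n$ on the block and $w_i=0$ elsewhere. Lemma 2.3, the bias–variance decomposition and $\|k_{x_i}\|_{\mathcal H}\le1$ give
$$\mathbb E\,v_x(w)\le\Lambda^2/T+2\Lambda^2/n\le\bar v/4 .$$
Moreover, $|w|_1$ has mean at most $1+\eta$ and variance at most $\Lambda^2/n\le\eta^2/12$. By the Markov and Chebyshev inequalities, with probability at least $1/2$ the vector $w$ is feasible and $v_x(w)\le\bar v$. The blocks are independent, so (3) fails with probability at most $2^J2^{-L}\le\delta/4$.

The weights are independent of the noise. Hence, outside an event of probability at most $2^{J+1}e^{-L}\le\delta/2$, we have $|\sum_iw_i(x)\varepsilon_i|\le R\sqrt{2L}\,|w(x)|_2$ for all $x\in\Gamma_T$.

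Suppose both bounds hold. For any $g\in\mathcal H$, put $b=\|f^\dagger-g\|_\infty$ and write
$$\hat f(x)-g(x)=\Big\langle g,\sum_iw_i(x)k_{x_i}-k_x\Big\rangle_{\mathcal H}+\sum_iw_i(x)(f^\dagger-g)(x_i)+\sum_iw_i(x)\varepsilon_i .$$
On $\Gamma_T$, the absolute value of this expression is at most
$$e:=(1+2\eta)b+\sqrt{\bar v}\,\big(\|g\|_{\mathcal H}+R\sqrt{2L}\big).$$
Therefore $g(\hat x)\ge\max_{\Gamma_T}g-2e$. By (1), $r_T\le2b+\|g\|_{\mathcal H}/T+2e$, which gives the claim. ∎

For $\alpha\le1$, the one-sided inequality reduces the problem to a bandit with $\widetilde O(1+\gamma_T)$ arms.

> **Algorithm 2.2 (UCB on a random mesh, $\alpha\le1$).**
> 1. Draw $n=\lceil4\Lambda_0^2L\rceil$ arms independently from $\pi$. Query each once, stopping if the budget runs out.
> 2. In each remaining round, query an arm maximizing its empirical mean plus $2R\sqrt{L/N}$, where $N$ is its number of previous queries.
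> 3. Recommend a most queried arm.

**Theorem 2.5.** *Let $1/4<\alpha\le1$. On every network and for every $g\in\mathcal H$, with probability at least $1-\delta$, Algorithm 2.2 satisfies*
$$\max\{r_T,\ R_T/T\}\le2\|f^\dagger-g\|_\infty+CJ\,\mathcal E_T(g).$$

*Proof.* Put $b=\|f^\dagger-g\|_\infty$, $B=\|g\|_{\mathcal H}$ and $\theta=\Lambda_0B/\sqrt T$. We claim that
$$\pi\{g\ge\max g-4\theta\}\ge1/(4\Lambda_0^2). \tag{4}$$
To prove (4), we may assume that $B>0$. We may also subtract the mean of $g$, since this does not increase its norm. Then $G=\max g\ge0$.

If $G\ge2\theta$, Lemma 2.2(b) with $a=G-2\theta$ gives $\theta\le2\theta\Lambda_0\,\pi\{g>a\}^{1/2}$, and (4) follows. If $G<2\theta$, Markov's inequality for $G-g$ shows that the set in (4) has uniform probability at least $1/2$. Its $\pi$-probability is then at least $1/4$.

By (4), with probability at least $1-e^{-L}$ some arm $x$ satisfies $f^\dagger(x)\ge\sup f^\dagger-2b-4\theta$. At most $T$ arms are queried, each at most $T$ times. So with probability at least $1-2T^2e^{-2L}$, every empirical mean of $N$ observations is within $2R\sqrt{L/N}$ of its expectation. Both events hold with probability at least $1-\delta$.

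Every point has regret at most $2b+2B$, and Step 1 lasts at most $\sqrt{nT}$ rounds. An arm selected in Step 2 after $N$ previous queries has regret at most
$$2b+4\theta+4R\sqrt{L/N}. \tag{5}$$
By Cauchy–Schwarz, the sum of $N^{-1/2}$ over these rounds is at most $2\sqrt{nT}$. Thus
$$R_T\le2bT+2B\sqrt{nT}+4\Lambda_0B\sqrt T+8R\sqrt{nTL},$$
as required.

If $T\le n$, then $r_T\le2b+2B\sqrt{n/T}$. If $T>n$, the recommended arm was last selected with $N\ge T/(2n)$, and (5) gives the bound on $r_T$. ∎

**Remark 2.6 (Finite elements).** Let $\widetilde C$ be the lumped mass matrix and $G$ the stiffness matrix of any mesh on a metric graph. The nodes form a weighted graph with masses $\widetilde C_{ii}$ and conductances $-G_{ij}$. Its kernel has precision matrix $\tau^2\widetilde C(\kappa^2I+\widetilde C^{-1}G)^{2\alpha}$, which is the sparse kernel described in [11, Section 3.1]. Both theorems therefore apply to optimization over the nodes. The finite element approximation error is multiplied by $2$ or $4(1+\eta)$, rather than by a positive power of $T$ as in [11, Theorem 3.4].

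## 3 Lower Bounds

In this section $\Gamma$ is a metric graph and the noise is standard Gaussian. Let $\mathcal F(b)$ be the set of continuous functions within uniform distance $b$ of the unit ball of $\mathcal H$. Let $r_T^*(b)$ and $R_T^*(b)$ be the minimax expected simple and cumulative regrets over $\mathcal F(b)$, where the algorithm may know $b$. Recommending a uniformly chosen query shows that $r_T^*(b)\le R_T^*(b)/T$.

Write $\mathbb P_f$ for the law of the interaction when $f^\dagger=f$. We use Pinsker's inequality and the divergence decomposition [9, Chapters 14–15]:
$$2\,\mathrm{TV}(\mathbb P_f,\mathbb P_{f'})^2\le\mathrm{KL}(\mathbb P_f\|\mathbb P_{f'})=\tfrac12\,\mathbb E_f\sum_t(f-f')^2(x_t). \tag{6}$$

**Lemma 3.1.** *Let $D_1,\dots,D_K$ be disjoint, and suppose $|f_i-f_0|\le h\mathbf 1_{D_i}$. For every algorithm there is an $i$ with $\mathbb P_{f_i}(\hat x\in D_i)\le1/K+(h/2)\sqrt{T/K}$.*

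*Proof.* Let $n_i$ be the expected number of queries in $D_i$ under $f_0$. By (6), $\mathbb P_{f_i}(\hat x\in D_i)\le\mathbb P_{f_0}(\hat x\in D_i)+h\sqrt{n_i}/2$. Average over $i$ and use $\sum_in_i\le T$. ∎

### 3.1 Minimax Regret on a Given Network

**Theorem 3.2.** *On any metric graph, suppose $\alpha>1/4$ and $\gamma_T\ge2+2\log(1+T)$. Then, for all $b\ge0$ and $\eta\in(0,1]$,*
$$\max\bigg\{2b,\ \frac1{16}\sqrt{\frac{\gamma_T}{T(1+\log(1+T))}}\bigg\}\le r_T^*(b)\le4(1+\eta)b+\frac{C_\alpha J^{\alpha+2}}{\eta^{\alpha+1}}\sqrt{\frac{\gamma_T}T}.$$
*If $\alpha\le1$, then moreover $r_T^*(b)\le R_T^*(b)/T\le2b+CJ^2\sqrt{\gamma_T/T}$.*

*Proof.* For the upper bounds, take $\delta=1/T$ in Theorems 2.4 and 2.5. On the exceptional event, each point has regret at most $2b+2$.

For the lower bound $2b$, let $f_0=-b$ and let $f_i-f_0$ be tent functions of height $2b$ with disjoint supports. Apply Lemma 3.1 and let $K\to\infty$.

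The remaining bound is the argument of [12], which we repeat for simple regret. Let the probability measure $\varpi$ maximize $\log\det V$, where $V=I+T\int k_x\otimes k_x\,\varpi(dx)$. A maximizer exists by weak compactness. Put $d=\operatorname{tr}(I-V^{-1})$.

Differentiating in the direction $\delta_x-\varpi$ gives $\langle k_x,V^{-1}k_x\rangle\le d/T$ for all $x$. Equality holds $\varpi$-almost everywhere, because the left side has mean $d/T$. The inequality $\log(1+u)\le\frac u{1+u}(1+\log(1+u))$ gives
$$2\gamma_T\le\log\det V\le d\,(1+\log(1+T)).$$
In particular $d\ge4$.

Let $\theta=\frac14\sqrt{d/T}$, draw $z\sim\varpi$, and set $f_z=\frac14\sqrt{T/d}\,V^{-1}k_z$. Then $\|f_z\|_{\mathcal H}\le1$ and $|f_z|\le f_z(z)=\theta$. For every $x$,
$$\mathbb E_zf_z(x)^2=\frac1{16d}\langle k_x,V^{-1}(V-I)V^{-1}k_x\rangle\le\frac1{16T}.$$
If the data come from the zero function, $\hat x$ is independent of $z$. The mean of $\theta-f_z(\hat x)$ is then at least $\theta(1-d^{-1/2})\ge\theta/2$. This variable lies in $[0,2\theta]$, and (6) gives $\mathbb E_z\mathrm{TV}(\mathbb P_0,\mathbb P_{f_z})\le1/8$. Hence $r_T^*(0)\ge\theta/4$. ∎

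### 3.2 Networks That Amplify Misspecification

**Theorem 3.3.** *Fix $\alpha>1$ and an integer $p\ge1$. There is $C=C(\alpha,p)$ with the following property. For every prime $q\ge C$, there are a metric graph $\Gamma$, parameters $\kappa,\tau$ with $k(x,x)\le1$, a horizon $T$, and levels $b_1,b_2\ge q^p/\sqrt T$ such that*
$$q\le T\le q^C,\qquad\kappa|\Gamma|\le q^C,\qquad\gamma_T\le Cq^2\log q,$$
*and*
$$R_T^*(b_1)\ge C^{-1}q\,b_1T,\qquad r_T^*(b_2)\ge(4-Cq^{-1/2})\,b_2 .$$

Along this family, $J=O(\log q)$ and $\sqrt{\gamma_T/\log T}=O(q)$. For large $p$, any fixed polynomial in $\gamma_T$ and $J$, divided by $\sqrt T$, is negligible compared with $b_1$ and $b_2$. The right column of the table therefore cannot be improved even by allowing a polynomially worse statistical term.

**The network.** Set
$$\ell=2p+2,\qquad K=q^{\ell+1},\qquad M=(qK)^5,\qquad N=M^{\lceil2/(\alpha-1)\rceil}.$$
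The graph $\Gamma_+$ has one *hub* for each $v\in\mathbb F_q^2$. It has one *site* for each of the $K$ polynomials $z$ over $\mathbb F_q$ of degree at most $\ell$. Let $S_z=\{(a,z(a)):a\in\mathbb F_q\}$. Then $|S_z|=q$, $|S_z\cap S_{z'}|\le\ell$ for $z\ne z'$, and each hub belongs to $q^\ell$ of these sets.

- Join $z$ to each $v\in S_z$ by a *link* of length $1/N$.
- Attach $N^2$ pendant edges of length $1$ to each site, and $MN^2$ to each hub.
- Take a second copy $\Gamma_-$ of $\Gamma_+$, and join each hub to its copy by a *bridge* of length $1$.

The result is $\Gamma$. The graph $\Gamma_+$ is connected, because hubs with different first coordinates lie on a common line. For large $q$ we have $|\Gamma|\le3q^2MN^2$. Choose
$$\kappa^2=\frac1{MN^2},\qquad\tau=\frac{3\kappa^{-2\alpha}}N,\qquad T=\lceil(MN)^{2\alpha}\rceil,\qquad\theta=\sqrt{\frac K{qT}}=\frac{q^{p+1}}{\sqrt T}.$$

Define a continuous function $\xi:\Gamma\to[0,1]$ as follows. It is $0$ on the sites of $\Gamma_+$ and their pendant edges, increases linearly from $0$ to $1$ along each link of $\Gamma_+$, and is $1$ elsewhere. For a site $z$ of $\Gamma_+$, the *cell* $D_z$ is the component of $\{\xi<1/q\}$ containing $z$.

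Let $\phi_z$ equal $\mathbf 1_{S_z}$ on the hubs of $\Gamma_+$, equal $|S_z\cap S_{z'}|/q$ at each site $z'$ of $\Gamma_+$, and vanish on $\Gamma_-$. Extend it linearly on links and bridges, and as a constant on pendant edges. Then
$$0\le\phi_z\le1,\qquad\phi_z=1\text{ on }D_z,\qquad\phi_z\le(\ell+1)/q\text{ on }D_{z'}\text{ for }z'\ne z. \tag{7}$$

The next lemma is proved in Appendix B.

**Lemma 3.4.** *For all sufficiently large primes $q$:*

*(a) $k(x,x)\le1$ and $\gamma_T\le q^2\log(1+T)+16^\alpha$.*

*(b) For each $z$ there is $h_z$ with $\|\theta h_z\|_{\mathcal H}\le1/2$ and $\|h_z-\phi_z\|_\infty\le2/q$.*

*(c) There is $g_0$ with $\|g_0\|_{\mathcal H}\le1/2$ whose maximum $G$ is attained on the pendant edges of every site of $\Gamma_+$, and $g_0\le G-qK\theta\,\xi$ on $\Gamma$.*

The hubs reveal which site is best, but part (c) makes querying them costly. Theorem 2.5 shows that this cannot be arranged when $\alpha\le1$.

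*Proof of Theorem 3.3.* The bounds on $T$, $\kappa|\Gamma|$ and $\gamma_T$ follow from the definitions and Lemma 3.4(a). Each function $g_0+\theta h_z$ lies in the unit ball of $\mathcal H$. Throughout, $q$ is large.

*Cumulative regret.* Put
$$f_z=g_0+\theta\big(\phi_z-(\ell+1)/q\big)_+,\qquad b_1=(\ell+3)\theta/q .$$
Then $g_0$ and all $f_z$ belong to $\mathcal F(b_1)$. Under $g_0$, let $n_z$ be the expected number of queries in $D_z$, and let $n_{\rm out}$ be the expected number outside all cells.

Outside the cells, $g_0\le G-K\theta$. So if $n_{\rm out}\ge T/K$, the expected regret under $g_0$ is at least $\theta T$.

Otherwise, choose $z$ with $n_z\le T/K$. By (7), $f_z-g_0$ is bounded by $\theta$ and vanishes on all other cells. Thus $\mathrm{KL}(\mathbb P_{g_0}\|\mathbb P_{f_z})\le\theta^2T/K=1/q$. By (6), the expected number of queries in $D_z$ under $f_z$ is at most $T/K+T/\sqrt{2q}\le T/2$. Also $\max f_z\ge G+\theta/2$, while $f_z\le G$ outside $D_z$.

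In either case,
$$R_T^*(b_1)\ge\frac{\theta T}4=\frac{q\,b_1T}{4(\ell+3)}.$$

*Simple regret.* Let $\zeta=\min(q\xi,1)-1/2$ and $\tilde f_0=g_0+\theta\zeta$. Lemma 3.4(c) gives $\tilde f_0\le G-\theta/2$ everywhere. Define
$$\tilde f_z=g_0+\theta(1-\zeta)\ \text{ on }D_z,\qquad\tilde f_z=\tilde f_0\ \text{ elsewhere}.$$
This function is continuous, since $\zeta=1/2$ on the boundary of $D_z$. Its maximum is $G+3\theta/2$, and $|\tilde f_z-\tilde f_0|\le2\theta\mathbf 1_{D_z}$.

The function $(\tilde f_z-g_0)/\theta-\phi_z$ equals $-\zeta$ on $D_z$, equals $\zeta-\phi_z$ on the other cells, and equals $1/2-\phi_z$ outside the cells. By (7), it is bounded in absolute value by $1/2+(\ell+1)/q$. Hence $\tilde f_z\in\mathcal F(b_2)$ with
$$b_2=\theta\big(1/2+(\ell+3)/q\big).$$
Any recommendation outside $D_z$ has regret at least $2\theta$. Lemma 3.1 with $h=2\theta$ now gives
$$r_T^*(b_2)\ge2\theta\,(1-K^{-1}-q^{-1/2})\ge(4-Cq^{-1/2})\,b_2 .\qquad∎$$

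## 4 Conclusions

With Whittle–Matérn priors, model error costs at most a universal constant factor in simple regret, whatever the network. The same holds for cumulative regret exactly when $\alpha\le1$. For smoother priors, an analysis that bounds simple regret by average cumulative regret, as in [11], must lose a factor of nearly $\sqrt{\gamma_T}$ on some networks, although Algorithm 2.1 does not.

The upper bounds concern new algorithms rather than IGP-UCB or GP-TS. Their statistical term is optimal up to logarithms at a constant noise level, and we do not claim optimality for noiseless evaluations. Finite element kernels without mass lumping are not covered, since their semigroups need not be Markov. Finally, the networks in Theorem 3.3 are far from planar. Whether planar networks can amplify misspecification remains open.

## References

[1] D. Bakry, T. Coulhon, M. Ledoux and L. Saloff-Coste, *Sobolev inequalities in disguise*, Indiana Univ. Math. J., 44 (1995).

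[2] I. Bogunovic and A. Krause, *Misspecified Gaussian process bandit optimization*, NeurIPS, 2021.

[3] D. Bolin, A. B. Simas and J. Wallin, *Gaussian Whittle–Matérn fields on metric graphs*, Bernoulli, 30 (2024).

[4] R. Camilleri, J. Katz-Samuels and K. Jamieson, *High-dimensional experimental design and kernel bandits*, arXiv:2105.05806, 2021.

[5] E. De Giorgi, *Sulla differenziabilità e l'analiticità delle estremali degli integrali multipli regolari*, Mem. Accad. Sci. Torino, 3 (1957).

[6] S. Du, S. Kakade, R. Wang and L. Yang, *Is a good representation sufficient for sample efficient reinforcement learning?*, ICLR, 2020.

[7] K. Jetter, J. Stöckler and J. D. Ward, *Error estimates for scattered data interpolation on spheres*, Math. Comp., 68 (1999).

[8] P. Kurasov, *On the ground state for quantum graphs*, Lett. Math. Phys., 109 (2019).

[9] T. Lattimore and C. Szepesvári, *Bandit Algorithms*, Cambridge University Press, 2020.

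[10] T. Lattimore, C. Szepesvári and G. Weisz, *Learning with good feature representations in bandits and in RL with a generative model*, ICML, 2020.

[11] W. Li, D. Sanz-Alonso and R. Yang, *Bayesian optimization on networks*, arXiv:2510.27643, 2025.

[12] C. Ma and J. Scarlett, *A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits*, arXiv:2610.11082, 2026.

[13] D. Maran and C. Szepesvári, *Sharper guarantees for misspecified kernelized bandit optimization*, arXiv:2605.05967, 2026.

[14] D. Mugnolo, *Semigroup Methods for Evolution Equations on Networks*, Springer, 2014.

[15] N. Nisan and A. Wigderson, *Hardness vs randomness*, J. Comput. System Sci., 49 (1994).

[16] S. Vakili, N. Bouziani, S. Jalali, A. Bernacchia and D. Shiu, *Optimal order simple regret for Gaussian process bandits*, NeurIPS, 2021.

[17] M. Valko, R. Munos, B. Kveton and T. Kocák, *Spectral bandits for smooth graph functions*, ICML, 2014.

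[18] Y. Wang, J.-Y. Audibert and R. Munos, *Algorithms for infinitely many-armed bandits*, NeurIPS, 2008.

## Appendix A. The Robust Sampling Inequality

We start from the standard guarantee for the maximum-variance design.

**Lemma A.1.** *For every $u\in\mathcal H$,*
$$\|u\|_\infty\le\sqrt{3\gamma_T}\,\big(T^{-1/2}\|u\|_{\mathcal H}+\|u\|_{L^2(\nu)}\big).$$

*Proof.* Cauchy–Schwarz gives $u(x)^2\le\sigma_T^2(x)\big(\|u\|_{\mathcal H}^2+\sum_tu(\bar x_t)^2\big)$. Posterior variances decrease with $t$ and are at most $1$. Therefore
$$T\sigma_T^2(x)\le\sum_t\sigma_{t-1}^2(\bar x_t)\le\frac1{\log2}\sum_t\log\big(1+\sigma_{t-1}^2(\bar x_t)\big).$$
The last sum equals $\log\det(I+[k(\bar x_i,\bar x_j)])\le2\gamma_T$, and $2/\log2<3$. ∎

One would like to apply Lemma A.1 to the part of $g$ above the level $a$. In general that function is not in $\mathcal H$, so we smooth it first. Define the Richardson extrapolation
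$$Q_t=\sum_{l=0}^{m-1}c_lP_{s_lt},\qquad c_l=\prod_{i\ne l}\frac{s_i}{s_i-s_l},\qquad\rho=\sum_l|c_l| .$$
For $\alpha\le1$, this means $Q_t=P_t$ and $\rho=1$. The Markov property gives $\|Q_tu\|_\infty\le\rho\|u\|_\infty$.

**Lemma A.2.** *We have $\sum_lc_l=1$ and $1\le\rho\le1+\eta/(2J)$. There is $C_1=C_1(\alpha)\ge1$, equal to $1$ for $\alpha\le1$, such that for $0<t\le\kappa^{-2}$,*
$$\|g-Q_tg\|_2\le C_1\tau^{-1}t^\alpha\|g\|_{\mathcal H},\qquad\|Q_tu\|_{\mathcal H}\le C_1\tau(s_0t)^{-\alpha}\|u\|_2 .$$

*Proof.* By Lagrange interpolation, $\sum_lc_lF(s_l)=F(0)$ for polynomials $F$ of degree less than $m$. In particular $\sum_lc_l=1$.

For $l\ge1$, the factor $i=0$ in $c_l$ has modulus at most $1/D$, and each other factor has modulus at most $m$. So $\sum_{l\ge1}|c_l|\le m^{m-1}/D$, and $\rho\le1+2m^{m-1}/D=1+\eta/(2J)$.

Let $\chi(y)=\sum_lc_le^{-s_ly}$, so that $Q_t=\chi(tA)$. Taylor's formula and $s_l\le1$ give
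$$|1-\chi(y)|\le\min(\rho y^m,1+\rho)\le3y^\alpha,\qquad y\ge0 .$$
Since $\kappa^2s_0t\le1$, for $\mu\ge0$ we also have
$$(\kappa^2+\mu)^\alpha|\chi(t\mu)|\le\rho\,(s_0t)^{-\alpha}\sup_{y\ge0}(1+y)^\alpha e^{-y}.$$
The spectral theorem yields both estimates. For $\alpha\le1$, the bounds $1-e^{-y}\le y^\alpha$ and $(1+y)^\alpha e^{-y}\le1$ give $C_1=1$. ∎

*Proof of Lemma 2.2.* (a) Put $B=\|g\|_{\mathcal H}$ and $a_0=a$. Define recursively
$$u_j=\operatorname{sgn}(g)\,(|g|-a_j)_+,\qquad a_j=\rho\,a_{j-1}+\|Q_{t_j}u_{j-1}\|_\infty .$$
The levels $a_j$ are nondecreasing, so $|u_j|\le|u_0|$.

*Step 1: the truncations become small in $L^2$.* Since $|g-u_{j-1}|\le a_{j-1}$, for $1\le j\le J$ we have
$$\|Q_{t_j}g\|_\infty\le\rho\,a_{j-1}+\|Q_{t_j}u_{j-1}\|_\infty=a_j. \tag{8}$$
Hence $|u_j|\le|g-Q_{t_j}g|$ pointwise, and Lemma A.2 gives
$$\|u_j\|_2\le C_1\tau^{-1}t_j^\alpha B. \tag{9}$$
This also holds for $j=0$, because $\|u_0\|_2\le\|g\|_2\le\tau^{-1}\kappa^{-2\alpha}B$.

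*Step 2: each increment is small.* The gain in (9) cancels the cost of smoothing at the next scale:
$$\|Q_{t_j}u_{j-1}\|_{\mathcal H}\le C_1\tau(s_0t_j)^{-\alpha}\cdot C_1\tau^{-1}t_{j-1}^\alpha B=C_1^2(2/s_0)^\alpha B .$$
Let $e_{jl}=\|u_0\|_{L^2(\nu P_{s_lt_j})}$. Jensen's inequality and $|u_{j-1}|\le|u_0|$ give
$$\|Q_{t_j}u_{j-1}\|_{L^2(\nu)}\le\sum_l|c_l|\,e_{jl}.$$
By (2), $\sum_{j,l}e_{jl}^2\le2mJ\|u_0\|_{L^2(\pi)}^2$. Thus $\sum_je_{jl}\le\sqrt{2m}\,J\|u_0\|_{L^2(\pi)}$ for each $l$. Applying Lemma A.1 to each $Q_{t_j}u_{j-1}$ and summing, we obtain
$$\sum_{j=1}^J\|Q_{t_j}u_{j-1}\|_\infty\le J\sqrt{3\gamma_T}\,\Big(C_1^2(2/s_0)^\alpha\frac B{\sqrt T}+\rho\sqrt{2m}\,\|u_0\|_{L^2(\pi)}\Big). \tag{10}$$

*Step 3: conclusion.* Since $g-Q_{t_J}g=\sum_lc_l(g-P_{s_lt_J}g)$, inequality (1) gives $\|g-Q_{t_J}g\|_\infty\le\rho B/T$. By (8) and the recursion,
$$\|g\|_\infty\le a_J+\frac{\rho B}T\le\rho^J\Big(a+\sum_{j=1}^J\|Q_{t_j}u_{j-1}\|_\infty\Big)+\frac{\rho B}T .$$
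Now insert (10), and use $\rho^J\le e^{\eta/2}\le1+\eta$ and $1/s_0\le C_\alpha J/\eta$.

(b) Here $Q_t=P_t$ preserves order. Use the same recursion with $u_j=(g-a_j)_+$. From $g\le a_{j-1}+u_{j-1}$ we get $P_{t_j}g\le a_j$, and hence $0\le u_j\le|g-P_{t_j}g|$. Also $u_0\le|g|$, since $a\ge0$. So (9) and (10) hold with $C_1=\rho=m=s_0=1$, and
$$\max g\le a_J+\frac BT\le a+J\sqrt{3\gamma_T}\Big(\frac{2B}{\sqrt T}+\sqrt2\,\|u_0\|_{L^2(\pi)}\Big)+\frac BT .$$
The claim follows from $2\sqrt{3\gamma_T}+1\le4\sqrt{1+\gamma_T}$. ∎

## Appendix B. Proofs of Technical Lemmas

*Proof of Lemma 2.1.* Let $\|g\|_{\mathcal H}\le1$. On a weighted graph, take $\Gamma_T=\Gamma$ and use $\|g-P_tg\|_\infty\le\|g-P_tg\|_{\mathcal H}\le t\mu_n$.

On a metric graph, the term $i=1$ in $k(x,x)\le1$ gives $\tau^{-1}\le\kappa^{2\alpha}|\Gamma|^{1/2}$. Let $u$ be the spectral component of $g$ in $(\mu,2\mu]$, where $\mu>0$. It has mean zero, so it vanishes somewhere. Integrating $(u^2)'$ along a simple path from such a point gives $\|u\|_\infty^2\le2\|u\|_2\|u'\|_2$. Since $\|u'\|_2^2\le2\mu\|u\|_2^2$, it follows that $\|u\|_\infty\le2\tau^{-1}\mu^{1/4-\alpha}$.

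Split $g=g_{\rm lo}+g_{\rm hi}$ at the eigenvalue $H\kappa^2$. Summing over dyadic blocks,
$$\|g_{\rm hi}\|_\infty\le C_\alpha(\kappa|\Gamma|)^{1/2}H^{1/4-\alpha}\le\frac1{4T},$$
where $H$ is a sufficiently large power of $T(1+\kappa|\Gamma|)$, with exponent depending only on $\alpha$. The low part satisfies
$$\|g_{\rm lo}-P_tg_{\rm lo}\|_\infty\le\|g_{\rm lo}-P_tg_{\rm lo}\|_{\mathcal H}\le tH\kappa^2,\qquad\|g_{\rm lo}'\|_2^2\le H\kappa^2|\Gamma| .$$
The first inequality in (1) follows once $2^J\ge2TH$.

Let $\Gamma_T$ be a maximal $\varrho$-separated set, with $\varrho=(4T^2H\kappa^2|\Gamma|)^{-1}$. By Cauchy–Schwarz, $g_{\rm lo}$ varies by at most $1/(2T)$ over distance $\varrho$. This proves the second inequality in (1). If $\Gamma_T$ has at least two points, the open balls of radius $\varrho/2$ around them are disjoint, and each has measure at least $\varrho/2$. So $\Gamma_T$ has at most $1+8T^2H(\kappa|\Gamma|)^2$ points, and $J$ can be chosen as stated. ∎

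*Proof of Lemma 2.3.* The set
$$\mathcal W=\{W\in L^2(\pi):\|W\|_{L^1(\pi)}\le1+\eta,\ \|W\|_{L^2(\pi)}\le\Lambda\}$$
is convex and weakly compact. Hence so is
$$\mathcal C=\Big\{\int W(x')k_{x'}\,\pi(dx')+e:\ W\in\mathcal W,\ \|e\|_{\mathcal H}\le\Lambda/\sqrt T\Big\}\subset\mathcal H .$$
Fix $g\in\mathcal H$. The point $W=0$ satisfies the $L^1$ constraint strictly, so Lagrange duality gives
$$\begin{aligned}\sup_{W\in\mathcal W}\int Wg\,d\pi&=\inf_{a\ge0}\Big\{(1+\eta)a+\sup_{\|W\|_{L^2(\pi)}\le\Lambda}\int(Wg-a|W|)\,d\pi\Big\}\\&=\inf_{a\ge0}\Big\{(1+\eta)a+\Lambda\|(|g|-a)_+\|_{L^2(\pi)}\Big\}.\end{aligned}$$
Lemma 2.2(a) therefore implies $\langle k_x,g\rangle_{\mathcal H}\le\sup_{h\in\mathcal C}\langle h,g\rangle_{\mathcal H}$ for every $g$. By the separation theorem, $k_x\in\mathcal C$. ∎

*Proof of Lemma 3.4.* (a) Every $u$ in the domain of $A$ satisfies
$$\|u\|_\infty\le N^{-1}\|u\|_2+2\|Au\|_2. \tag{11}$$
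Indeed, $u'$ vanishes at each leaf, so $u$ oscillates by at most $\|Au\|_2$ on each pendant edge. The pendant edges at any site or hub have total length at least $N^2$, so they contain a point where $|u|\le\|u\|_2/N$. Thus $|u|\le\|u\|_2/N+\|Au\|_2$ at all sites and hubs. On links and bridges, $u$ is within $\|Au\|_2$ of its linear interpolant. This proves (11).

If $\|u\|_{\mathcal H}\le1$, then $\|u\|_2\le N/3$ and $\|Au\|_2\le\kappa^2N/3\le1/3$. By (11), $\|u\|_\infty\le1$, so $k(x,x)\le1$.

Next, let $u\in H^1(\Gamma)$ vanish at all $2q^2$ hubs. On an edge $e$ incident to a hub, $\int_eu^2\le\int_e|u'|^2$. On a pendant edge $e$ at a site $z$,
$$\int_eu^2\le2u(z)^2+2\int_e|u'|^2,\qquad u(z)^2\le N^{-1}\int_{e'}|u'|^2,$$
where $e'$ is any link at $z$. Summing over edges gives $\|u\|_2^2\le4N\|u'\|_2^2$. By the min–max principle, $\mu_i\ge1/(4N)$ for $i>2q^2$.

If $u$ lies in the closed span of these eigenfunctions and $\|u\|_{\mathcal H}\le1$, then (11) gives
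$$\|u\|_\infty\le\tau^{-1}\big(N^{-1}(4N)^\alpha+2(4N)^{\alpha-1}\big)=\tfrac12\big(4/(MN)\big)^\alpha .$$
So each $T\times T$ kernel matrix is a sum $X+Y$ of positive semidefinite matrices, with $\operatorname{rank}X\le2q^2$, $\operatorname{tr}X\le T$ and $\operatorname{tr}Y\le16^\alpha$. The bound on $\gamma_T$ follows from $\log\det(I+X+Y)\le\log\det(I+X)+\operatorname{tr}Y$.

(b) The function $\phi_z$ satisfies the Kirchhoff condition at leaves and sites. At a hub $v$, the sum $F_v$ of its outgoing derivatives satisfies $|F_v|\le q^\ell N+1\le KN$. On each pendant edge at $v$, add
$$-\frac{F_v}{MN^2}\Big(x-\frac{x^2}2\Big),$$
where $x$ is the distance from $v$. The resulting function $\tilde\phi$ lies in the domain of $A$. Both $\|\tilde\phi-\phi_z\|_\infty$ and $\|A\tilde\phi\|_\infty$ are at most $K/(MN)\le1/q$.

Put $s=MN/(qK)$ and $h_z=P_s\tilde\phi$. Since $P_t$ is a contraction in the uniform norm, $\|h_z-\tilde\phi\|_\infty\le s\|A\tilde\phi\|_\infty\le1/q$. Hence $\|h_z-\phi_z\|_\infty\le2/q$.

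We have $s\kappa^2=1/(qKN)\le1$ and $\|\tilde\phi\|_2\le2|\Gamma|^{1/2}$. The spectral theorem then gives
$$\|h_z\|_{\mathcal H}\le C_\alpha\tau s^{-\alpha}\|\tilde\phi\|_2\le C_\alpha(qKN)^\alpha qM^{1/2}.$$
Using $\theta\le K^{1/2}(MN)^{-\alpha}$, we conclude that
$$\|\theta h_z\|_{\mathcal H}\le C_\alpha(qK)^{1+\alpha}M^{1/2-\alpha}=C_\alpha(qK)^{7/2-4\alpha},$$
which is at most $1/2$ for large $q$.

(c) Cut the bridges at their midpoints, and impose Dirichlet conditions there on the half containing $\Gamma_+$. This half is connected. So its lowest eigenvalue $\mu=\omega^2$ is simple, with an eigenfunction $\psi$ that is positive away from the midpoints [8]. The odd extension of $\psi$ is an eigenfunction of $A$ on $\Gamma$.

Testing with the function equal to $\pm1$ on $\Gamma_\pm$ and linear on the bridges gives $\mu\le2\kappa^2$. Every point is within distance $2$ of a midpoint, so
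$$\|\psi\|_\infty^2\le2\|\psi'\|_2^2\le2\mu|\Gamma|\,\|\psi\|_\infty^2 .$$
Together these give
$$\frac1{6q^2MN^2}\le\mu\le2\kappa^2. \tag{12}$$

The maps $(a,c)\mapsto(a+a_0,c+z_0(a))$, with $\deg z_0\le\ell$, induce automorphisms of the half graph. They act transitively on sites and on hubs, and they preserve $\psi$ by simplicity and positivity. Normalize $\psi=1$ at the sites of $\Gamma_+$, and let $\psi_*$ be its value at the hubs of $\Gamma_+$. Since $\omega<\pi$, the restriction of $\psi$ to a link is determined by its endpoint values. It is therefore the same on all links of $\Gamma_+$.

On a pendant edge at a vertex $v$, we have $\psi=\psi(v)\cos(\omega x)/\cos\omega$, where $x$ is the distance from the leaf. The Kirchhoff condition at a site of $\Gamma_+$ then shows that the outgoing derivative along each link is
$$-N^2\omega\tan(\omega)/q\le-N^2\mu/q .$$
Since $\psi$ is concave on these links, $\psi\le1-\xi N\mu/q$ there. In particular, $\psi_*\le1-N\mu/q$.

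On the pendant edges at the hubs of $\Gamma_+$, we have $\psi\le\psi_*/\cos\omega$. On the bridges, $\psi$ is a monotone sine arc bounded by $\psi_*$. On $\Gamma_-$ it is negative. Consequently $\|\psi\|_\infty=\max\psi=1/\cos\omega\le2$, and the maximum is attained at the leaves of every site of $\Gamma_+$. By (12),
$$\psi\le\max\psi-\frac{N\mu}q\,\xi\le\max\psi-\frac{\xi}{6q^3MN}\qquad\text{on }\Gamma .$$

Thus $g_0=6q^4MNK\theta\,\psi$ has the required shape. By (12) again, $\|\psi\|_{\mathcal H}\le\tau(3\kappa^2)^\alpha\cdot2|\Gamma|^{1/2}\le C_\alpha qM^{1/2}$. Therefore
$$\|g_0\|_{\mathcal H}\le C_\alpha q^5K^{3/2}M^{3/2-\alpha}N^{1-\alpha}\le C_\alpha M^{3/2}N^{1-\alpha}\le C_\alpha M^{-1/2}.$$
The last step uses $\alpha>1$ and the choice of $N$. The right side is at most $1/2$ for large $q$. ∎
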